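# Hiding the Rumor Source by Moving One Letter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive diffusion broadcasts a message while concealing its author from an adversary who sees which users have received it. The main theorem of Fanti, Kairouz, Oh, Ramchandran and Viswanath bounds its spreading rate, its detection probability, and the adversary's error in hops on a regular tree. We give a bijective proof: one step of the protocol moves a letter from one random word to another, and the letter can be moved back. This yields the rate and distance bounds at all times, and the detection bound at all positive even times. At odd times $T\ge3$ the stated detection bound is false. We find the exact value, and show that changing one rule of the protocol makes all three bounds hold for every $T\ge1$. We also give short proofs of the same authors' detection and concentration theorems for Galton–Watson trees.

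## I. Introduction

Removing the author's name from a message does not make it anonymous. A message that spreads at the same rate in all directions leaves its author near the middle of the set of recipients, where the author can often be found [3]. Adaptive diffusion [1], [2] defeats this attack by centering the spread on a moving decoy, the *virtual source*. Its guarantee rests on one fact: the decoy is uniformly distributed over all the places it could have reached. This paper explains that fact without solving a recursion.

**Adversaries.** We treat the snapshot adversary, who knows the contact network, the protocol and the elapsed time $T$. It sees the set $V_T$ of infected nodes, that is, nodes holding the message. We write $G_T$ for the subgraph they induce and $N_T=|V_T|$.

**Spreading models.** Time is discrete, and only the source $v^*$ is infected at time $0$. In each step a protocol may infect any neighbors of infected nodes. It should make $N_T$ large while keeping $v^*$ hard to identify.

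**Contributions.** We reprove the main theorem of Fanti et al. [1, Theorem 3.1] from a single bijection. The bijection explains the protocol's transition probabilities, treats the line and all other regular trees together, and describes both even and odd times. The proof uses no outside results.

One clause of that theorem cannot be proved as stated: the detection bound fails at $T=0$ and at every odd $T\ge3$. We prove every other case with the original constants and give the exact value in the failing cases. We then modify the odd steps so that the original bounds hold for all $T\ge1$.

For random irregular trees, we prove [1, Theorems 3.5 and 3.7] at full strength. Reversing a path replaces the enumeration of isomorphic labelings. One ordinary branching process replaces the multi-type processes, the case analysis and the generating-function estimates.

**Related work.** The argument in [1], [2] prescribes the law of the distance between the true and virtual sources. It solves a bidiagonal recursion for the transition probabilities, omitting the algebra, and then passes from distances to nodes by symmetry. The proof in [1, Section VIII-A] does not address the hop-distance bound. Mödinger, Lorenz and Hauck [5] solve the recursion for general distance profiles. Rácz and Richey [4] quote the theorem and record the even- and odd-time likelihoods for general parameters. We know of no earlier statement of the bijection or of the odd-time correction.

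Growing uniform random objects through bijections is an old idea, familiar from Rémy's algorithm [6]. Section IV describes the links between our construction, urns and Mallows permutations.

For irregular trees we claim no new technique. Path reversal is the symmetry behind the reversibility of augmented Galton–Watson trees, due to Lyons, Pemantle and Peres [10]. The concentration theorem concerns the minimum of a branching random walk, and we use the embedded-process method from the theory of Hammersley, Kingman and Biggins [11]–[13]. Finer results on such minima appear in [14].

**Organization.** Section II defines the protocol and Section III states the results. Section IV discusses urns. Section V contains all proofs; Sections V-A and V-B together are the entire proof of the main theorem.

## II. Adaptive Diffusion

Let the contact network be the infinite $d$-regular tree, $d\ge2$. Write $\delta_H$ for hop distance and $B(v,k)$ for the ball of radius $k$ about $v$. Put
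$$b=d-1,\qquad S_k=1+b+\dots+b^{k-1},\qquad S_0=0,$$
so that $|B(v,k)|=1+dS_k$.

A token marks the virtual source $v_t$ at each even time $t$. Let $h_t=\delta_H(v^*,v_t)$. The token starts at $v_0=v^*$ and is first passed to a uniformly chosen neighbor $v_2$. At time $2k\ge2$, if $h_{2k}=h$, the token is *kept* ($v_{2k+2}=v_{2k}$) with probability
$$\alpha_d(2k,h)=\frac{S_{k-h+1}}{S_{k+1}}. \tag{1}$$
Otherwise it is *passed*, and $v_{2k+2}$ is uniform among the $b$ neighbors of $v_{2k}$ farther from $v^*$. Formula (1) covers both cases of [1, Eq. (5)].

The infected sets are $V_{2k}=B(v_{2k},k)$ and
$$V_{2k+1}=\begin{cases}B(v_{2k},k+1)&\text{if the token is kept,}\\ B(v_{2k},k)\cup B(v_{2k+2},k)&\text{if it is passed.}\end{cases} \tag{2}$$
Thus every snapshot has a center, which is a node or an edge. Given $T$, the snapshot and its center determine each other.

## III. Snapshot-Based Adversarial Model

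The maximum likelihood (ML) estimate $\hat v_{\rm ML}$ maximizes $\mathbb P(G_T\mid v)$ over candidate sources $v$, with ties broken uniformly at random. Let $P_D=\mathbb P(\hat v_{\rm ML}=v^*)$.

### A. Main Result (Snapshot Model)

Define
$$n_T=\begin{cases}\dfrac{2(d-1)^{(T+1)/2}-2}{d-2}&\text{if }d>2,\\[2mm] T+1&\text{if }d=2.\end{cases}$$
In particular, $n_{2k+1}=2S_{k+1}$. In this notation, the three assertions of [1, Theorem 3.1] are
$$N_T\ge n_T,\qquad P_D\le\frac1{n_T-1},\qquad \mathbb E[\delta_H(\hat v_{\rm ML},v^*)]\ge\frac{d-1}{d}\,\frac T2. \tag{3}$$
The bijection gives the following lemma.

**Lemma 3.1.** *For every $k\ge1$, the virtual source $v_{2k}$ is uniform on $B(v^*,k)\setminus\{v^*\}$.*

(Proof in Section V-A)

**Theorem 3.2.** *Run adaptive diffusion with parameters (1) on the $d$-regular tree, $d\ge2$.*

*(a) For every $T\ge0$, we have $N_T\ge n_T$.*

*(b) The detection probability is $1$ at $T=0$ and $1/2$ at $T=1$. Afterwards,*
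$$P_D=\begin{cases}\dfrac1{N_T-1}\le\dfrac1{n_T-1}&\text{for even }T\ge2,\\[3mm] \Big(1+\dfrac2d\Big)\dfrac1{n_T}&\text{for odd }T\ge3.\end{cases}$$

*(c) For every $T\ge0$, we have $\mathbb E[\delta_H(\hat v_{\rm ML},v^*)]\ge\frac{d-1}{d}\frac T2$.*

(Proof in Section V-B)

**Odd times.** For odd $T\ge3$ we have $n_T\ge2d$, so the value in (b) exceeds the bound in (3). The reason is that an odd snapshot reveals whether the token was just passed, and this decision depends on the distance to the source.

For example, take $d=T=3$. With probability $1/3$ the token is kept, and the source is one of the three neighbors of the center. Otherwise the source is one of four leaves. Hence
$$P_D=\frac13\cdot\frac13+\frac23\cdot\frac14=\frac5{18},$$
whereas (3) asserts $P_D\le1/5$. Concealing $T$ would not rescue the bound. A uniform guess among the non-central nodes already succeeds with probability $\frac13\cdot\frac19+\frac23\cdot\frac14=\frac{11}{54}>\frac15$.

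The leak disappears if keeping and passing produce snapshots of the same shape. Let $v_t^-$ be the node from which $v_t$ received the token, and replace (2) by
$$V_{2k+1}=B(v_{2k+2}^-,k)\cup B(v_{2k+2},k). \tag{4}$$
Nothing changes when the token is passed. When it is kept, the branch containing the previous holder grows first, and the other branches grow one step later.

**Proposition 3.3.** *Rule (4) defines a valid spreading protocol that satisfies all three bounds in (3) for every $T\ge1$. At odd times, $P_D=1/N_T$.*

(Proof in Section V-C)

### B. Irregular Trees

Let the degree distribution $D$ take values $2\le f_1<\dots<f_\eta$ with positive probabilities $p_1,\dots,p_\eta$, where $\eta\ge2$. Grow the network from $v^*$, giving each node an independent degree with law $D$. As in [1], the token is now always passed, to a uniformly chosen neighbor farther from $v^*$.

At an even time $T>0$, the adversary sees the tree $\mathcal G_T$ consisting of $G_T$ and its uninfected neighbors. This tree is unlabeled; equivalently, its nodes are named uniformly at random. For a leaf $v$ of $G_T$, define
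$$\Lambda(v)=d_{v_T}\prod_{w\text{ strictly between }v_T\text{ and }v}(d_w-1),\qquad \Lambda_{G_T}=\min_v\Lambda(v),$$
where $d_w$ is the degree of $w$.

**Theorem 3.4** ([1, Theorem 3.5 and Corollary 3.6]). *The network rooted at $v_T$ has the same law as the network rooted at $v^*$. Given $\mathcal G_T$, a leaf $v$ of $G_T$ is the source with probability $1/\Lambda(v)$. The best conditional detection probability is therefore $1/\Lambda_{G_T}$.*

(Proof in Section V-D)

Put $\ell_i=\log(f_i-1)$, $\mu=\sum_ip_i(f_i-1)$ and $\beta_i=p_i(f_i-1)/\mu$. For probability vectors $r\in\mathbb R^\eta$, let
$$F(r)=\log\mu-D_{\rm KL}(r\|\beta),\qquad \gamma=\min\{\langle r,\ell\rangle:F(r)\ge0\}.$$

**Theorem 3.5** ([1, Theorem 3.7]). *For each $\varepsilon>0$ there are $C,C'>0$, depending only on $D$ and $\varepsilon$, such that for all even $T\ge C'$,*
$$\mathbb P\Big(\Big|\frac{\log\Lambda_{G_T}}{T/2}-\gamma\Big|>\varepsilon\Big)\le e^{-CT}.$$

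(Proof in Section V-E)

Since $F(1,0,\dots,0)=\log(p_1(f_1-1))$, we have $\gamma=\log(f_1-1)$ whenever $p_1(f_1-1)\ge1$. The statement thus contains both cases in [1], as well as the boundary between them.

## IV. Connections to Pólya's Urn Processes

Fanti et al. identify the token's motion on the line with Pólya's urn. For general $d$, formula (1) says that $(k-h_{2k}+1,\,h_{2k})$ is Kupershmidt's $q$-Pólya urn [7] with $q=d-1$, started from one ball of each color. The law of $h_{2k}$ is therefore a special case of a known formula, proved by recursion or by $q$-binomial summation; see [8, Fact 1].

The proof below does not use that formula. If one records only the lengths of its words, it compares a position with an independent truncated geometric variable. This is how a marked item moves in the insertion process for Mallows permutations [9]. By retaining the words themselves, including the leftover auxiliary word, we make every distribution uniform. It then suffices to observe that a step can be undone.

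## V. Proofs

### A. Proof of Lemma 3.1

Condition on $v_2$. Name the nodes in its branch by words over an alphabet of $b$ letters: $v_2$ is the empty word, and a step away from $v^*$ appends a letter. A word $x$ of length $|x|$ lies at distance $|x|+1$ from $v^*$. Let $W_k$ be the set of words of length less than $k$, so $|W_k|=S_k$.

Suppose the token is at $X\in W_k$ at time $2k$. Draw a fresh uniform word $Y\in W_{k+1}$ and apply this rule:

> If $|X|+|Y|\ge k$, move the last letter of $Y$ to the end of $X$. Otherwise do nothing.

Call the result $(X',Y')$. The word $X$ is unchanged with probability $S_{k-|X|}/S_{k+1}$, which is (1), and otherwise it gains a uniform letter. So $X\mapsto X'$ is one step of the token.

The rule is a bijection
$$W_k\times W_{k+1}\longrightarrow W_{k+1}\times W_k.$$
Indeed, it preserves total length, and its inverse moves the letter back whenever that total is at least $k$. In either direction there is a letter to move, because the receiving word is shorter than $k$.

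Hence, if $X$ is uniform on $W_k$, then
$$(X',Y')\text{ is uniform on }W_{k+1}\times W_k. \tag{5}$$
Since $W_1$ has one element, induction shows that $v_{2k}$ is uniform on $W_k$ for all $k$. Finally, $v_2$ is uniform among the $d$ neighbors of $v^*$. ∎

### B. Proof of Theorem 3.2

The cases $T=0,1$ are immediate, since at $T=1$ the two infected nodes have equal likelihood. Let $T\in\{2k,2k+1\}$ with $k\ge1$.

**Spreading rate.** At time $2k+1$ the snapshot has $2S_{k+1}=n_T$ nodes or $1+dS_{k+1}>n_T$ nodes. At time $2k$ it has $1+dS_k$ nodes. For $d=2$ this equals $T+1$. For $d>2$ it equals $(db^k-2)/(d-2)$, which is at least $n_T$ because $d=b+1\ge2\sqrt b$.

**Probability of detection.** Let $T=2k$. By Lemma 3.1, every infected node other than the center has likelihood $1/(dS_k)$, and all other nodes have likelihood $0$. So $P_D=1/(N_T-1)$.

Let $T=2k+1$. The token is kept exactly when $|X'|+|Y'|<k$. By (5), given that $v_{2k+2}$ is a particular node at distance $j$ from the source, this has probability $\kappa_j=S_{k-j+1}/S_k$. Note that
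$$1=\kappa_1>\kappa_2>\dots>\kappa_{k+1}=0.$$

- If the center is a node, a candidate at distance $j\ge1$ from it has likelihood $\kappa_j/(dS_{k+1})$. The center has likelihood $0$, so the maximizers are its $d$ neighbors.
- If the center is an edge, a candidate at distance $j$ from the farther endpoint has likelihood $(1-\kappa_j)/(dS_{k+1})$. The maximizers are the $2b^k$ leaves.

The source is therefore a maximizer exactly when $h_{2k+2}=1$, which forces a keep, or $h_{2k+2}=k+1$, which forces a pass. By Lemma 3.1,
$$P_D=\frac1{S_{k+1}}\cdot\frac1d+\frac{b^k}{S_{k+1}}\cdot\frac1{2b^k}=\Big(1+\frac2d\Big)\frac1{n_T}.$$

**Expected distance.** First, at every even time,
$$\mathbb P(\text{the token is passed})\ge b/d. \tag{6}$$
This is clear at time $0$. At time $2k$, there are $b^{i+j}$ pairs $(X,Y)$ with lengths $(i,j)$. The reflection $(i,j)\mapsto(k-1-i,\,k-j)$ sends totals below $k$ to totals at least $k$. So there are at least $b$ times as many passing pairs as keeping pairs, which proves (6).

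Let $T=2k$. By (6), $\mathbb E h_T\ge kb/d\ge k/2$. The estimate is uniform on the non-central infected nodes, so its distance $\hat h$ from the center has the same law as $h_T$. With probability $b/d$, independently of both distances, the estimate and the source lie in different branches at the center. They are then $h_T+\hat h$ apart. The expected distance is thus at least $(b/d)k$.

Let $T=2k+1$, and suppose the token is passed. The estimate is a uniform leaf. Half the leaves are at distance $k+1+h_{2k}$ from the source, and the others are at distance at least $k-h_{2k}$. The average is at least $T/2$, and (6) completes the proof. ∎

### C. Proof of Proposition 3.3

Even snapshots are unchanged, so let $T=2k+1$ with $k\ge0$. For either endpoint $u$ of the central edge in (4),
$$B(u,k)\subseteq V_T\subseteq B(u,k+1).$$
Both $v_{2k}$ and $v_{2k+2}$ are endpoints. Hence the infected set increases, by at most one hop per step, and the protocol is valid. Also $N_T=2S_{k+1}=n_T$.

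An infected candidate $v$ produces the observed edge exactly when $v_{2k+2}$ is the endpoint farther from $v$. That endpoint lies in $B(v,k+1)\setminus\{v\}$, so by Lemma 3.1 the likelihood is $1/(dS_{k+1})$. All infected nodes tie, and $P_D=1/N_T$.

The distances from the source and from the estimate to their nearer endpoints both have the law of $h_{2k+2}-1$. By (6), each has mean at least $kb/d$. With probability $1/2$, independently of these distances, the two nodes lie on opposite sides of the edge. Therefore
$$\mathbb E[\delta_H(\hat v_{\rm ML},v^*)]\ge\frac12\Big(\frac{2kb}d+1\Big)\ge\frac bd\cdot\frac T2.\qquad∎$$

### D. Proof of Theorem 3.4

The token chooses each child without looking at that child's subtree. Up to isomorphism, the network together with the token's path can therefore be generated as follows. Take a path with $T/2$ edges and give its nodes independent degrees with law $D$. Attach to each remaining edge an independent Galton–Watson tree with offspring law $D-1$.

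This description is unchanged when the path is reversed. We may thus grow the network from $v_T$ instead, and locate $v^*$ by a non-backtracking random walk of $T/2$ steps from $v_T$. That walk ends at the leaf $v$ with probability $1/\Lambda(v)$, which depends only on $\mathcal G_T$. ∎

### E. Proof of Theorem 3.5

We use two textbook facts.

1. A Galton–Watson process with mean offspring greater than one survives with positive probability [15, Chapter I].
2. Sequences of length $m$ over $\eta$ symbols have at most $(m+1)^\eta$ empirical distributions, or *types*. An i.i.d. sample from $\beta$ has a given type $r$ with probability between $(m+1)^{-\eta}e^{-mD_{\rm KL}(r\|\beta)}$ and $e^{-mD_{\rm KL}(r\|\beta)}$ [16, Section 11.1].

Consider a Galton–Watson tree with offspring law $D-1$. When a node has $f_i-1$ children, give each edge to a child the cost $\ell_i$. Let $M_m$ be the least cost of a path from the root to depth $m$.

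By Theorem 3.4, $\log\Lambda_{G_T}$ is $\log d_{v_T}$ plus the minimum of $d_{v_T}\le f_\eta$ copies of $M_{T/2-1}$. By a union bound, it suffices to show that $\mathbb P(|M_m-\gamma m|>\varepsilon m)$ decays exponentially for every $\varepsilon>0$.

The expected number of paths from the root with successive costs $\ell_{i_1},\dots,\ell_{i_m}$ is
$$\prod_{a=1}^m p_{i_a}(f_{i_a}-1)=\mu^m\prod_{a=1}^m\beta_{i_a}.$$
Let $Z_m(r)$ count the paths to depth $m$ whose cost sequence has type $r$. Each costs $m\langle r,\ell\rangle$, and the second fact gives
$$(m+1)^{-\eta}e^{mF(r)}\le\mathbb E Z_m(r)\le e^{mF(r)}. \tag{7}$$

**Lower bound.** On the compact, possibly empty set $\{r:\langle r,\ell\rangle\le\gamma-\varepsilon\}$, the continuous function $F$ is negative. It is thus at most $-c$ there, for some $c>0$. Summing (7) over types gives
$$\mathbb P\big(M_m\le(\gamma-\varepsilon)m\big)\le(m+1)^\eta e^{-cm}.$$

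**Upper bound.** The function $F$ is concave, and $F(\beta)=\log\mu>0$. Move a minimizer in the definition of $\gamma$ slightly toward $\beta$, then approximate it by a rational vector. This gives a rational $r$ with $F(r)>0$ and $\langle r,\ell\rangle\le\gamma+\varepsilon/2$. By (7), we can fix $s$ such that $sr$ is integral and $\mathbb E Z_s(r)>1$.

Call a node *good* if it starts an infinite descending path made of consecutive $s$-edge blocks of type $r$. The endpoints of successive such blocks form a Galton–Watson process with mean $\mathbb E Z_s(r)>1$. By the first fact, a node is good with some probability $\rho>0$.

Now follow first children from the root. Each node on this ray has a good second child with probability at least $p_\eta\rho$. These events are independent, because they involve different nodes' offspring counts and disjoint subtrees. So, except with probability at most $(1-p_\eta\rho)^j$, there is a good node at depth at most $j$.

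Travel to that node and then follow its blocks. Charging the maximum cost $\ell_\eta$ to each edge of the initial segment and of the last incomplete block gives
$$M_m\le(j+s)\ell_\eta+(\gamma+\varepsilon/2)m.$$
Take $j=\lfloor\varepsilon m/(4\ell_\eta)\rfloor$. For $m\ge4s\ell_\eta/\varepsilon$, we obtain
$$\mathbb P\big(M_m>(\gamma+\varepsilon)m\big)\le(1-p_\eta\rho)^{\lfloor\varepsilon m/(4\ell_\eta)\rfloor}.\qquad∎$$
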